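# Tight Sample Compression for Multi-label Concept Classes without the Reduction Property

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a multi-label concept class of dimension $d$ can be compressed to $d$ examples. Samei, Semukhin, Yang and Zilles obtained tight compression schemes of size $d$ for maximum classes under two assumptions on the notion of dimension: it is defined by spanning families of label mappings, and it has their reduction property. We remove the second assumption. Our theorem applies to every spanning family, and hence to Pollard's pseudo-dimension, for which the reduction property fails. It also applies to all extremal classes whose shattered sets form a matroid or, more generally, a chordal complex. In the binary case this extends the theorem of Chalopin, Chepoi, Moran and Warmuth on unlabeled compression. We further show that meeting the generalized Sauer bound is not enough by itself: for every $d\ge 2$, some maximum class of Daniely–Shalev-Shwartz dimension $d$ has no sample compression scheme of size $d$. Finally, we prove that every class of pseudo-dimension 1 has a scheme of size 1.

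**Keywords:** multi-label concept class, tight sample compression, maximum class, extremal class, pseudo-dimension

## 1. Introduction

A *sample compression scheme (SCS)* for a concept class $C$ replaces each sample labeled by a concept in $C$ with a small subsample from which all the labels can be recovered (Littlestone and Warmuth, 1986). Floyd and Warmuth (1995) asked how closely the size of the subsample can match the VC-dimension $d$. For arbitrary binary classes, Moran and Yehudayoff (2016) gave a bound exponential in $d$, which Cai et al. (2026) recently reduced to $O(d^2\log^2 d)$. Attias et al. (2025) transfer such bounds to multi-label classes, at some cost in size.

Size exactly $d$ is known for classes with additional structure. Floyd and Warmuth (1995) achieved it for binary maximum classes, and Moran and Warmuth (2016) for binary extremal (or ample) classes. Kuzmin and Warmuth (2007) introduced a more economical kind of scheme, based on *representation mappings*, which uses only one compression set per concept. Chalopin et al. (2022) proved that every binary maximum class has such a mapping. For extremal classes, the settled cases are those with a corner peeling (Chalopin et al., 2022), those with suitable chains of subclasses (Rubinstein and Rubinstein, 2022), and those of dimension at most 3 (Guan, 2026).

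Samei et al. (2014a,b, and the extended version, whose numbering we use) brought these questions to the multi-label case. They work with the dimensions $\mathrm{VCD}_\Psi$ of Gurvits (1997), where $\Psi$ is a spanning family of mappings from labels to $\{0,1\}$, and they call the analogues of the Kuzmin–Warmuth schemes *tight*. Their main result, Theorem 30, gives a tight SCS of size $d$ for each $\mathrm{VCD}_\Psi$-maximum class of dimension $d$, provided that $\mathrm{VCD}_\Psi$ has the *reduction property*. This property says that, in every maximum class, a realizable labeling of all instances but one extends to the last instance either in just one way or in all ways. They show that it holds for the Graph-dimension and fails for the pseudo-dimension. Their non-tight scheme of size $d$ (Theorem 22) needs the same property.

Our contributions are as follows.

1. We prove that **for every spanning $\Psi$, every $\mathrm{VCD}_\Psi$-maximum class of dimension $d$ has a tight SCS of size $d$** (Theorem 14). In place of the reduction property we use a structure theorem: on maximum and extremal classes, any spanning family can be exchanged for a laminar one (Theorem 10).

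2. We prove the same conclusion for all $\Psi$-*extremal* classes whose shattered sets form a chordal complex in the sense of Woodroofe (2011). All matroids are chordal, and maximum classes correspond to the uniform matroids. To our knowledge, this extension is new even for binary classes (Theorem 15).

3. We show that the theorem does not extend to the Daniely–Shalev-Shwartz (DS) dimension. Hanneke et al. (2026) proved that this dimension obeys the same Sauer bound as $\mathrm{VCD}_\Psi$, and proposed the study of its maximum classes. For each $d\ge2$, we construct a DS-maximum class of dimension $d$ with no SCS of size $d$, tight or otherwise (Theorem 19).

4. We show that every class of pseudo-dimension 1 has an SCS of size 1 (Theorem 23). Samei et al. left this open in their Section 9.2.

The proof of Theorem 30 by Samei et al. follows Kuzmin and Warmuth in relying on the uniqueness of a certain matching. Chalopin et al. (2022) showed, using an example of Hall, that this line of argument fails already for binary classes. We do not use it, so our proof also supplies an independent proof of Theorem 30.

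Several ideas come from earlier work. The linear algebra in Section 3 is that of Gurvits (1997). Obtaining laminar bases by uncrossing is a standard technique in combinatorial optimization (see, e.g., Jain, 2001). The induction in Section 5.1 extends the one of Chalopin et al. (2022). The counterexample in Section 6 adapts a small non-partitionable relative complex of Duval et al. (2016), together with their idea of using many copies of it. A balanced version of their construction was given by Juhnke-Kubitzke and Venturello (2019). A different multi-label notion of ampleness, which tests all partitions of the label sets, is studied by Chepoi and Maat (2026).

## 2. Preliminaries

Let $X=\{X_1,\dots,X_m\}$ be an instance space. As in Samei et al., $X_i$ also denotes the label set $\{0,\dots,N_i\}$ of the $i$th instance, where $N_i\ge1$. A *concept class* is a non-empty set $C\subseteq\prod_i X_i$. It is *binary* if all $N_i$ equal 1.

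A *sample* $S$ is a set of examples $(X_i,y)$, $y\in X_i$, with distinct instances. Its set of instances is $X(S)$. We regard concepts and their restrictions as samples, so $S$ is *$C$-realizable* if $S\subseteq c$ for some $c\in C$. We write $c|_Y$ and $C|_Y$ for restrictions to $Y\subseteq X$, and $c-X_t$ and $C-X_t$ for restrictions to $X\setminus\{X_t\}$.

Let $\Psi=\Psi_1\times\dots\times\Psi_m$, where $\Psi_i$ is a family of mappings $X_i\to\{0,1\}$. We call $\Psi$ *spanning* if each $\Psi_i$, together with the constant function 1, spans the space of real-valued functions on $X_i$. This includes all families that are spanning in the sense of Samei et al.

**Definition 1** (Gurvits, 1997) *A set $Y\subseteq X$ is $\Psi$-shattered by $C$ if there are $\psi_i\in\Psi_i$, for $X_i\in Y$, such that $\{(\psi_i(c(X_i)))_{X_i\in Y}\mid c\in C\}=\{0,1\}^Y$. The family of these sets is $\mathrm{sh}_\Psi(C)$, and $\mathrm{VCD}_\Psi(C)$ is the largest size of one of them.*

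The indicators of single labels give the Graph-dimension. The indicators of the sets $\{y,\dots,N_i\}$ give Pollard's pseudo-dimension $\mathrm{VCD}_{\Psi_P}$. Both families are spanning. For binary classes and the identity mappings we write $\mathrm{sh}(C)$ and $\mathrm{VCD}(C)$.

**Definition 2 (tight compression scheme)** (Samei et al.) *An SCS of size $d$ for $C$ is a pair $(f,g)$ such that, for each $C$-realizable $S$, we have $f(S)\subseteq S$, $|f(S)|\le d$, and $S\subseteq g(f(S))\in\prod_iX_i$. It is* tight *if*

*(i) $f$ takes exactly $|C|$ values on the $C$-realizable samples, and*

*(ii) each $C$-realizable $S$ contains exactly one of these values $T$ with $S\subseteq g(T)$.*

No side information is allowed. A scheme is *proper* if $g(f(S))\in C$ for all realizable $S$. It is *stable* if $f(S')=f(S)$ whenever $f(S)\subseteq S'\subseteq S$.

**Definition 3 (representation mapping)** *Given $\rho:C\to2^X$, a concept $c\in C$* represents *a sample $S$ if $S\subseteq c$ and $\rho(c)\subseteq X(S)$. We call $\rho$ a* representation mapping *if each $C$-realizable sample is represented by exactly one concept. Its size is $\max_{c\in C}|\rho(c)|$.*

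This is the characteristic property of the mappings of Kuzmin and Warmuth (2007). Unlike Samei et al., we put no condition on which labelings occur in the sets $c|_{\rho(c)}$, since tightness requires none.

**Lemma 4** *If $C$ has a representation mapping of size at most $d$, then it has a tight, proper and stable SCS of size $d$.*

**Proof** Put $r(c)=c|_{\rho(c)}$. Since $c$ represents $r(c)$, the mapping $r$ is injective. Define $g(r(c))=c$, and let $f(S)=r(c)$ for the concept $c$ that represents $S$. Then $f(c)=r(c)$ for all $c\in C$, which gives (i). A concept $c$ represents $S$ iff $r(c)\subseteq S\subseteq c$. This gives both (ii) and stability. ■

## 3. The Generalized Sauer Bound and Extremal Classes

A *complex* on a finite set is a non-empty family of its subsets that is closed under taking subsets. A *circuit* of a complex is an inclusion-minimal set not belonging to it. For a complex $\Sigma$ on $X$, let
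$$\Phi_\Sigma=\sum_{Y\in\Sigma}\ \prod_{X_i\in Y}N_i .$$
If $\Sigma$ consists of all sets of size at most $d$, we write $\Phi_d(N_1,\dots,N_m)$ for this number.

Let $P_\Sigma$ be the span of the real-valued functions on $\prod_iX_i$ that depend only on the instances in one member of $\Sigma$. The indicator functions of the samples $S$ with $X(S)\in\Sigma$ and with no label 0 form a basis of this space. So $\dim P_\Sigma=\Phi_\Sigma$.

The next lemma is the argument of Gurvits (1997), with the shattered sets kept track of.

**Lemma 5** *Let $\Psi$ be spanning and $\Sigma=\mathrm{sh}_\Psi(C)$. Then the restriction mapping $P_\Sigma\to\mathbb R^C$ is surjective. In particular, $|C|\le\Phi_\Sigma$.*

**Proof** The products $\prod_{X_i\in Y}\psi_i(X_i)$, with $Y\subseteq X$ and $\psi_i\in\Psi_i$, span all functions on $\prod_iX_i$. Consider such a product with $Y\notin\Sigma$. Some pattern $u\in\{0,1\}^Y$ is not attained by the mappings $\psi_i$ on $C$, so $\prod_{X_i\in Y}(\psi_i(X_i)-1+u_i)$ vanishes on $C$. Expanding this identity expresses our product, on $C$, as a linear combination of products over proper subsets of $Y$. Induction on $|Y|$ completes the proof. ■

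**Definition 6** *Let $\Psi$ be spanning. A class $C$ is $\mathrm{VCD}_\Psi$-maximum of dimension $d$ if $\mathrm{VCD}_\Psi(C)=d$ and $|C|=\Phi_d(N_1,\dots,N_m)$. It is $\Psi$-extremal if $|C|=\Phi_{\mathrm{sh}_\Psi(C)}$. A binary class is* extremal *if $|C|=|\mathrm{sh}(C)|$.*

**Remark 7** *Lemma 5 has two consequences for spanning $\Psi$.*

*(a) If $\mathrm{sh}_\Psi(C)\subseteq\Sigma$ and $|C|=\Phi_\Sigma$, then $C$ is $\Psi$-extremal and $\mathrm{sh}_\Psi(C)=\Sigma$. In particular, a $\mathrm{VCD}_\Psi$-maximum class of dimension $d$ is $\Psi$-extremal, and it $\Psi$-shatters exactly the sets of size at most $d$.*

*(b) If $C$ is $\Psi$-extremal and $\Sigma=\mathrm{sh}_\Psi(C)$, then $P_\Sigma\to\mathbb R^C$ is bijective. Thus no non-zero member of $P_\Sigma$ vanishes on $C$.*

For a binary class $B\subseteq\{0,1\}^E$ and $K\subseteq E$, the *reduction* $B^K$ is the set of all $b\in\{0,1\}^{E\setminus K}$ such that $u\cup b\in B$ for every $u\in\{0,1\}^K$. We need the following standard facts.

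**Theorem 8** (Bollobás and Radcliffe, 1995; Bandelt et al., 2006) *Let $B\subseteq\{0,1\}^E$ be extremal and $K,Y\subseteq E$.*

*(a) $B|_Y$ is extremal, and $\mathrm{sh}(B|_Y)=\{Z\in\mathrm{sh}(B)\mid Z\subseteq Y\}$.*

*(b) If $K\notin\mathrm{sh}(B)$, then $B^K=\emptyset$. Otherwise $B^K$ is extremal, and $\mathrm{sh}(B^K)=\{Z\subseteq E\setminus K\mid Z\cup K\in\mathrm{sh}(B)\}$.*

*(c) If $K\subseteq Y$, then $(B|_Y)^K=B^K|_{Y\setminus K}$.*

We now describe the complexes to which our main theorem applies. The definition is Woodroofe's, stated for a complex instead of its family of circuits.

**Definition 9 (chordal complex)** (Woodroofe, 2011) *Let $\Sigma$ be a complex on $E$. An element $x\in E$ is* simplicial *if $Z\cup\{x\}$ contains at most one circuit for each $Z\in\Sigma$. For $K\in\Sigma$ and $Y\subseteq E\setminus K$, the complex*
$$\Sigma(Y,K)=\{Z\subseteq Y\mid Z\cup K\in\Sigma\}$$
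*on $Y$ is a* minor *of $\Sigma$. The complex $\Sigma$ is* chordal *if every minor with $Y\neq\emptyset$ has a simplicial element.*

A minor of a minor is a minor, so chordality passes to minors. In the complex of independent sets of a matroid, every element is simplicial, because fundamental circuits are unique. Hence all matroids are chordal, including the complex of all sets of size at most $d$.

**Example 1** *Take non-zero vectors $a_1,\dots,a_m\in\mathbb R^d$ and, for each $i$, generic thresholds $\theta_{i,1}<\dots<\theta_{i,N_i}$. Each region of the arrangement of hyperplanes $\langle w,a_i\rangle=\theta_{i,j}$ defines a concept, whose $i$th label is the number of thresholds below $\langle w,a_i\rangle$. Let $\Sigma$ be the matroid of the vectors $a_i$. By genericity, a set of hyperplanes has a common point iff their normals are independent, so the formula of Zaslavsky (1975) gives $\Phi_\Sigma$ regions. Hyperplanes with dependent normals miss some sign pattern. By Remark 7(a), the class is $\Psi_P$-extremal with complex $\Sigma$. It is maximum only if $\Sigma$ is uniform.*

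## 4. Laminar Families of Label Mappings

In this section we identify a mapping $\psi:X_i\to\{0,1\}$ with the set $\psi^{-1}(1)$. A spanning family $\Lambda=\Lambda_1\times\dots\times\Lambda_m$ is *laminar* if each $\Lambda_i$ consists of exactly $N_i$ subsets of $X_i\setminus\{0\}$, any two of which are nested or disjoint. The following theorem takes the place of the reduction property.

**Theorem 10** *For every spanning $\Psi$ there is a laminar $\Lambda$ such that every $\Psi$-extremal class $C$ is $\Lambda$-extremal, with $\mathrm{sh}_\Lambda(C)=\mathrm{sh}_\Psi(C)$.*

Two sets $A,B\subseteq X_t$ *cross* if the four *cells* $A\cap B$, $A\setminus B$, $B\setminus A$ and $X_t\setminus(A\cup B)$ are all non-empty. We first show that the cells of a crossing pair do not help an extremal class to shatter further sets.

**Lemma 11** *Let $C$ be $\Psi$-extremal, let $A,B\in\Psi_t$ cross, and let $Q$ be one of their cells. Then adding $Q$ to $\Psi_t$ does not change $\mathrm{sh}_\Psi(C)$.*

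**Proof** Let $\Sigma=\mathrm{sh}_\Psi(C)$. If the claim fails, then some circuit $K$ of $\Sigma$ with $X_t\in K$ is shattered using $Q$ on $X_t$ and mappings $\psi_j\in\Psi_j$ on $J=K\setminus\{X_t\}$. These $\psi_j$ are non-constant.

For $u\in\{0,1\}^J$, let $\chi_u$ be the indicator function, on $\prod_iX_i$, of the condition that $\psi_j(X_j)=u_j$ for all $X_j\in J$. The functions $\chi_u$ have non-empty, pairwise disjoint supports. Let
$$M_u=\{y\in X_t\mid \text{no } c\in C \text{ has } \chi_u(c)=1 \text{ and } c(X_t)=y\}.$$

We claim that the sets $M_u$ are pairwise disjoint. Suppose that $y\in M_u\cap M_v$ with $u\ne v$. Each of $\chi_u$ and $\chi_v$ is $\pm\prod_{X_j\in J}\psi_j$ plus a linear combination of products over proper subsets of $J$. So, for a suitable sign,
$$h=(\chi_u\pm\chi_v)\cdot\mathbf 1[X_t=y]$$
is a sum of functions each of which depends on a proper subset of $K$. As $K$ is a circuit, $h\in P_\Sigma$. But $h$ is non-zero and vanishes on $C$, contrary to Remark 7(b). This proves the claim.

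Since $K\notin\Sigma$, the mappings $\psi_j$ together with $A$ do not shatter $K$. Hence some $A'\in\{A,X_t\setminus A\}$ is contained in some $M_u$. Likewise, some $B'\in\{B,X_t\setminus B\}$ is contained in some $M_v$. Since $A$ and $B$ cross, $A'\cap B'\neq\emptyset$, and so $u=v$.

Now $A'\cup B'\subseteq M_u$ is the union of three of the four cells. Therefore $Q\subseteq M_u$ or $X_t\setminus Q\subseteq M_u$. In either case the mappings $\psi_j$ together with $Q$ miss a pattern on $K$, a contradiction. ■

**Proof of Theorem 10.** Complementing a member of $\Psi_i$ affects neither shattering nor the spanning property. So assume that no member contains the label 0. The indicators of the members of $\Psi_i$ then span the $N_i$-dimensional space of functions on $X_i$ that vanish at 0. Choose a basis $\Lambda_i\subseteq\Psi_i$ of this space. By Remark 7(a), every $\Psi$-extremal class is $\Lambda$-extremal with the same shattered sets.

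Suppose that $A,B\in\Lambda_t$ are neither nested nor disjoint. They cross, because $0\notin A\cup B$. Since $\mathbf 1_A=\mathbf 1_{A\cap B}+\mathbf 1_{A\setminus B}$, one of the cells $A\cap B$ and $A\setminus B$ can replace $A$ in the basis. By Lemma 11, this replacement creates no new shattered set for any $\Lambda$-extremal class. By Remark 7(a), every such class remains extremal with the same shattered sets.

Each replacement decreases $\sum_i\sum_{A\in\Lambda_i}|A|$, so the process ends with a laminar family. None of the choices depended on $C$. ■

A laminar family $\Lambda$ yields a binary encoding. Let $E=\{(i,A)\mid 1\le i\le m,\ A\in\Lambda_i\}$, and define $\pi:E\to X$ by $\pi(i,A)=X_i$. For a sample $S$, let $\beta(S)$ be the binary sample on $\pi^{-1}(X(S))$ in which $(i,A)$ has label 1 iff the label of $X_i$ in $S$ belongs to $A$. A spanning family distinguishes any two labels, so
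$$S\subseteq c\iff\beta(S)\subseteq\beta(c).\tag{1}$$
For a complex $\Sigma$ on $X$, put
$$\Sigma^\pi=\{Z\subseteq E\mid \pi\text{ is injective on }Z\text{ and }\pi(Z)\in\Sigma\}.$$

**Corollary 12** *Let $C$ be $\Psi$-extremal with $\mathrm{sh}_\Psi(C)=\Sigma$, and let $\beta$ be the encoding for the family $\Lambda$ of Theorem 10. Then $\beta(C)$ is extremal and $\mathrm{sh}(\beta(C))=\Sigma^\pi$. In particular, $\mathrm{VCD}(\beta(C))=\mathrm{VCD}_\Psi(C)$. If $\beta(C)$ has a representation mapping of size at most $d$, then so does $C$.*

**Proof** Two nested or disjoint sets cannot produce all four patterns. So $\pi$ is injective on each set shattered by $\beta(C)$, and the image of such a set is $\Lambda$-shattered by $C$. Thus $\mathrm{sh}(\beta(C))\subseteq\Sigma^\pi$. Moreover, $|\Sigma^\pi|=\Phi_\Sigma=|C|=|\beta(C)|$. The first assertion follows from Remark 7(a).

Given a representation mapping $\rho'$ for $\beta(C)$, put $\rho(c)=\pi(\rho'(\beta(c)))$. Then $\rho(c)\subseteq X(S)$ iff $\rho'(\beta(c))\subseteq\pi^{-1}(X(S))$. By (1), $c$ represents $S$ iff $\beta(c)$ represents $\beta(S)$. For realizable $S$, this holds for exactly one $c$. ■

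The class $\beta(C)$ need not be maximum even when $C$ is, so the known theorem for binary maximum classes does not apply to it. Chordality, however, is preserved.

**Lemma 13** *If $\Sigma$ is chordal, then so is $\Sigma^\pi$.*

**Proof** See Appendix A. ■

## 5. Tight Sample Compression Schemes for Maximum and Extremal Classes

This section is devoted to our main result.

**Theorem 14** *Let $\Psi$ be any spanning family, and let $C$ be a $\Psi$-extremal class for which $\mathrm{sh}_\Psi(C)$ is chordal. Then $C$ has a tight, proper and stable SCS of size $\mathrm{VCD}_\Psi(C)$. In particular, every $\mathrm{VCD}_\Psi$-maximum class has such a scheme.*

### 5.1 The Binary Case

By Section 4, it suffices to establish the following statement.

**Theorem 15** *Let $C\subseteq\{0,1\}^E$ be extremal, with $\mathrm{sh}(C)$ chordal. Then $C$ has a representation mapping with values in $\mathrm{sh}(C)$.*

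We need a decomposition of the difference of two extremal classes. For maximum classes of dimensions $d$ and $d-1$, it is due to Chalopin et al. (2022), and each piece is then a single concept. In our setting the pieces are copies of reductions, which will be compressed recursively.

Let $D\subseteq B\subseteq\{0,1\}^E$ be extremal classes, and let $\mathcal K$ be the family of minimal members of $\mathrm{sh}(B)\setminus\mathrm{sh}(D)$. For $K\in\mathcal K$, the class $D|_K$ shatters exactly the proper subsets of $K$, so it has $2^{|K|}-1$ concepts by Theorem 8(a). Let $\sigma_K$ be the one labeling of $K$ that is not in $D|_K$.

**Lemma 16** *Suppose that no member of $\mathrm{sh}(B)$ contains two distinct members of $\mathcal K$. Let $S$ be $B$-realizable but not $D$-realizable. Then there is exactly one $K\in\mathcal K$ such that $\sigma_K\subseteq S$ and $S\setminus\sigma_K$ is $B^K$-realizable.*

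**Proof** Restricting $B$ and $D$ to $Y=X(S)$ preserves the hypotheses. It replaces $\mathcal K$ by $\{K\in\mathcal K\mid K\subseteq Y\}$ and leaves these $\sigma_K$ unchanged. By Theorem 8(c), we may therefore assume that $X(S)=E$. It remains to show that the sets
$$F_K=\{\sigma_K\cup b\mid b\in B^K\}\subseteq B\setminus D,\qquad K\in\mathcal K,$$
partition $B\setminus D$.

Each $Z\in\mathrm{sh}(B)\setminus\mathrm{sh}(D)$ contains exactly one member $K(Z)$ of $\mathcal K$, and the sets in $\mathrm{sh}(D)$ contain none. By Theorem 8(b),
$$\sum_{K\in\mathcal K}|F_K|=\sum_{K\in\mathcal K}|\{Z\in\mathrm{sh}(B)\mid K\subseteq Z\}|=|\mathrm{sh}(B)|-|\mathrm{sh}(D)|=|B\setminus D|.$$
So it is enough to prove that each $c\in B\setminus D$ lies in some $F_K$.

Write $x^Z$ for the product of the coordinates in $Z$, and $\chi_K$ for the indicator function of $\sigma_K$. Consider the functions
$$x^Z\quad(Z\in\mathrm{sh}(D)),\qquad\qquad \chi_{K(Z)}\,x^{Z\setminus K(Z)}\quad(Z\in\mathrm{sh}(B)\setminus\mathrm{sh}(D)).$$
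The function indexed by $Z$ is $\pm x^Z$ plus a linear combination of monomials over proper subsets of $Z$. Hence these functions form a basis of $P_{\mathrm{sh}(B)}$. Those of the second kind vanish on $D$, and those of the first kind are linearly independent on $D$ by Remark 7(b).

Let $p\in P_{\mathrm{sh}(B)}$ equal 1 at $c$ and 0 on $B\setminus\{c\}$. Since $p$ vanishes on $D$, its expansion uses only basis functions of the second kind. Grouping them and using Theorem 8(b), we obtain
$$p=\sum_{K\in\mathcal K}\chi_K\,q_K,\qquad q_K\in P_{\mathrm{sh}(B^K)}.\tag{2}$$
As $p(c)=1$, there is a $K$ with $\sigma_K\subseteq c$ and $q_K\neq0$. Fix this $K$. For a function $h$ on $\{0,1\}^E$ and $b\in\{0,1\}^{E\setminus K}$, define
$$(\partial h)(b)=\sum_{u\in\{0,1\}^K}(-1)^{\sum_{e\in K}u(e)}\,h(u\cup b).$$
The operator $\partial$ annihilates every function that does not depend on some coordinate in $K$. If $K(Z)\ne K$, then $K\not\subseteq Z$, so $\partial$ annihilates the basis function indexed by $Z$. Applying $\partial$ to (2) therefore gives $\partial p=\pm q_K$.

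Suppose that $c|_{E\setminus K}\notin B^K$. Then, for each $b\in B^K$, all the concepts $u\cup b$ lie in $B\setminus\{c\}$, so $q_K(b)=\pm(\partial p)(b)=0$. Since $B^K$ is extremal, Remark 7(b) gives $q_K=0$, a contradiction. Hence $c\in F_K$. ■

**Proof of Theorem 15.** We use induction on $|E|$. If $E=\emptyset$, map the only concept to $\emptyset$. Otherwise let $x$ be a simplicial element of $\Sigma=\mathrm{sh}(C)$, and put $B=C-x$ and $D=C^{\{x\}}\subseteq B$. By Theorem 8, the classes $B$, $D$ and $B^K$, whenever non-empty, are extremal, and their complexes are minors of $\Sigma$. The induction hypothesis thus applies to all of them.

*Step 1: a mapping for $B$.* We construct a representation mapping $\rho_B:B\to\mathrm{sh}(B)$ such that
$$\rho_B(D)\subseteq\mathrm{sh}(D),\text{ and each $D$-realizable sample is represented by a concept in }D.\tag{3}$$
If $D=\emptyset$, then (3) is vacuous and the induction hypothesis provides $\rho_B$. So let $D\neq\emptyset$, and define $\mathcal K$ and $\sigma_K$ as above.

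For $K\in\mathcal K$, we have $K\in\Sigma$ and $K\cup\{x\}\notin\Sigma$, whereas $K'\cup\{x\}\in\Sigma$ for all proper subsets $K'$ of $K$. So $K\cup\{x\}$ is a circuit of $\Sigma$. Since $x$ is simplicial, the hypothesis of Lemma 16 holds. In particular, each concept in $B\setminus D$ has a unique expression $\sigma_K\cup b$ with $K\in\mathcal K$ and $b\in B^K$.

Let $\rho_D$ and $\rho_K$ be the mappings for $D$ and $B^K$ given by the induction hypothesis. Put
$$\rho_B=\rho_D\ \text{ on }D,\qquad \rho_B(\sigma_K\cup b)=K\cup\rho_K(b)\ \text{ for }K\in\mathcal K,\ b\in B^K.$$
All these values lie in $\mathrm{sh}(B)$. The concept $\sigma_K\cup b$ represents a sample $S$ iff $\sigma_K\subseteq S$ and $b$ represents $S\setminus\sigma_K$ with respect to $\rho_K$.

If $S$ is $D$-realizable, it contains no $\sigma_K$. It is then represented by exactly one concept, and that concept lies in $D$. If $S$ is $B$-realizable but not $D$-realizable, no concept in $D$ represents it. Lemma 16 then determines exactly one $K$, and $\rho_K$ determines exactly one $b$. So $\rho_B$ is a representation mapping satisfying (3).

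*Step 2: a mapping for $C$.* Define
$$\rho(c)=\begin{cases}\rho_B(c-x)\cup\{x\}&\text{if }c-x\in D\text{ and }c(x)=1,\\ \rho_B(c-x)&\text{otherwise.}\end{cases}$$
By (3) and Theorem 8(b), the values of $\rho$ lie in $\Sigma$.

Let $S$ be $C$-realizable, and let $S_0$ be $S$ without its example at $x$, if it has one. Let $b\in B$ represent $S_0$. Any concept $c$ that represents $S$ must satisfy $c-x=b$.

If $x\notin X(S)$, an extension $c\in C$ of $b$ represents $S$ iff $x\notin\rho(c)$. Exactly one extension has this property.

If $(x,l)\in S$, the only candidate is $b\cup\{(x,l)\}$, and it represents $S$ provided that it belongs to $C$. This is clear if $b\in D$. If $b\notin D$, then $S_0$ is not $D$-realizable, by (3). By Theorem 8(c), $S$ is then the only $C$-realizable extension of $S_0$ to $x$. The extension of $b$ in $C$ therefore has label $l$ at $x$, as required. ■

The mapping $\rho$ also gives an unlabeled scheme of size $\mathrm{VCD}(C)$. Indeed, for each $Y\subseteq E$, exactly $|C|_Y|=|\{Z\in\mathrm{sh}(C)\mid Z\subseteq Y\}|$ concepts satisfy $\rho(c)\subseteq Y$. By induction on $|Y|$, each shattered set is the image of exactly one concept, so $\rho(c)$ alone determines $c$.

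### 5.2 The Multi-label Case

**Proof of Theorem 14.** Let $d=\mathrm{VCD}_\Psi(C)$. By Corollary 12 and Lemma 13, $\beta(C)$ is a binary extremal class of dimension $d$ with a chordal complex. Theorem 15 gives it a representation mapping of size at most $d$. Corollary 12 transfers this mapping to $C$, and Lemma 4 yields the scheme. If $C$ is $\mathrm{VCD}_\Psi$-maximum, then by Remark 7(a) it is $\Psi$-extremal and its complex is a uniform matroid, which is chordal. ■

In small dimension, chordality can be dropped. Guan (2026, Theorem 4.3 and Lemma 2.2) proved that every binary extremal class $B$ with $\mathrm{VCD}(B)\le3$ has a representation mapping with values in $\mathrm{sh}(B)$. Corollary 12 and Lemma 4 then give the following.

**Corollary 17** *For every spanning $\Psi$, every $\Psi$-extremal class of dimension $d\le3$ has a tight SCS of size $d$.*

The reduction property can also be removed from the statement of Samei et al. on infinite instance spaces. Here samples and label sets remain finite.

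**Corollary 18** *Let $X$ be infinite and $\Psi$ spanning. Suppose that $C|_Y$ is $\mathrm{VCD}_\Psi$-maximum of dimension $d$ for each finite $Y\subseteq X$ with $|Y|\ge d$. Then $C$ has an SCS of size $d$.*

**Proof** The mappings $g$ from samples of size at most $d$ to $\prod_iX_i$ form a compact space in the product topology. For a realizable $S$, the requirement that $S\subseteq g(T)$ for some $T\subseteq S$ with $|T|\le d$ defines a closed set. By Theorem 14, any finitely many of these sets intersect. So some $g$ lies in all of them, and we let $f(S)$ be a corresponding $T$. ■

## 6. Does the Generalized Sauer Bound Suffice for Compression?

Theorem 14 covers all notions of dimension defined by spanning families. We now consider a notion that is defined differently but obeys the same bound.

A *pseudo-cube* on $W\subseteq X$ is a non-empty set $Q$ of labelings of $W$ in which each member has, for each $X_i\in W$, a *neighbor* in $Q$ that differs from it exactly at $X_i$. The *DS dimension* $\mathrm{DS}(C)$ is the largest $|W|$ such that $C|_W$ contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). Restrictions of pseudo-cubes are pseudo-cubes, so to prove $\mathrm{DS}(C)\le d$ it suffices to consider $|W|=d+1$.

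Hanneke et al. (2026) proved that $|C|\le\Phi_d(N,\dots,N)$ whenever $C\subseteq\{0,\dots,N\}^m$ and $\mathrm{DS}(C)=d$. A class attaining this bound is *DS-maximum*.

**Theorem 19** *For every $d\ge2$, there is a DS-maximum class of DS dimension $d$ on $d+2$ instances that has no SCS of size $d$.*

The *weight* of a sample is its number of non-zero labels. A sample is *heavy* if its weight is at least 2, and *light* otherwise. A *heavy pair* is a heavy sample of size 2. Every pseudo-cube has a member without the label 0, since a member of largest weight would otherwise have a neighbor of larger weight.

Our building block is the class $G\subseteq\{0,1,2\}^4$ in Table 1. It has 24 concepts, all heavy, and it is invariant under the symmetry $\tau(y_1y_2y_3y_4)=y_2y_1y_4y_3$. The number of heavy pairs over these label sets is also $\binom42\cdot2^2=24$.

| | concepts |
|---|---|
| fixed by $\tau$ | `0011 0022 1111 2200` |
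| $c$ | `0021 0101 0121 0201 0202 0211 0221 1121 1211 1221` |
| $\tau(c)$ | `0012 1010 1012 2010 2020 2011 2012 1112 2111 2112` |

Table 1: The class $G$.

**Lemma 20** *Let $W$ consist of three of the four instances. The heavy members of $G|_W$ can be listed as $S_1,\dots,S_{12}$, and all the heavy pairs within $W$ as $T_1,\dots,T_{12}$, so that $T_j\subseteq S_j$, and $T_j\not\subseteq S_i$ whenever $i<j$.*

**Proof** Table 2 gives the lists for two choices of $W$, as read off from Table 1. Each of $S_1,\dots,S_7$ has weight 2, and for $j\le7$ the pair $T_j$ is the only heavy pair in $S_j$. Applying $\tau$ gives the lists for the other two choices of $W$. ■

| | $W=\{X_1,X_2,X_3\}$ | $W=\{X_1,X_3,X_4\}$ |
|---|---|---|
| $S_1,\dots,S_7$ | `012- 021- 022- 101- 201- 202- 220-` | `0-11 0-12 0-21 0-22 1-10 2-10 2-20` |
| $S_8,\dots,S_{12}$ | `121- 122- 112- 111- 211-` | `2-11 2-12 1-11 1-12 1-21` |
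| $T_8,\dots,T_{12}$ | `12-- 1-2- 11-- -11- 21--` | `2--1 2--2 1--1 1--2 1-2-` |

Table 2: The lists of Lemma 20. A dash marks an instance that is not in the sample.

**Lemma 21** *There is no mapping $g$ from heavy pairs to labelings of the four instances, over any label sets, such that each heavy $G$-realizable sample $S$ contains a heavy pair $T$ with $S\subseteq g(T)$.*

**Proof** Suppose that $g$ exists, and say that $T$ *serves* $S$ if $T\subseteq S\subseteq g(T)$. A pair cannot serve two different samples on the same set of instances.

Fix $W$. By Lemma 20, the heavy pairs in $S_j$ are among $T_1,\dots,T_j$. By induction on $j$, the pair $T_j$ serves $S_j$. In particular, `11--` serves `112-`. By the symmetric list, it also serves `11-2`. So $g$ maps `11--` to `1122`, which is not in $G$. This leaves only 23 heavy pairs to serve the 24 concepts of $G$, which is impossible. ■

A scheme could avoid this obstruction by using light compression sets. We therefore build a class that has many more copies of $G$ than light sets of size at most 2.

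**Proposition 22** *There is a DS-maximum class of dimension 2, on four instances with 387 labels each, that has no SCS of size 2.*

**Proof** Let $n=193$, a prime. Give each instance the label 0 and the $2n$ non-zero labels in $\{1,2\}\times\mathbb Z_n$. For $(a,b)\in\mathbb Z_n^2$, let $G_{a,b}$ be the copy of $G$ in which each non-zero label $y$ at $X_i$ is replaced by $(y,a+ib)$. Let $C$ consist of all light concepts and all concepts in the $n^2$ copies.

For $i\ne j$, the values $a+ib$ and $a+jb$ determine $(a,b)$. So each heavy $C$-realizable sample is realizable in exactly one copy. Using Lemma 20 for the second identity, we get
$$|C|=1+8n+24n^2=\Phi_2(2n,2n,2n,2n),\qquad |C-X_4|=1+6n+12n^2=\Phi_2(2n,2n,2n).\tag{4}$$

Suppose that $C|_W$ contains a pseudo-cube $Q$, where $|W|=3$. Choose a copy that realizes some heavy member of $Q$. In the list of Lemma 20 for this copy, let $S_j$ be the last sample that belongs to $Q$. Its neighbor at the instance in $W\setminus X(T_j)$ contains $T_j$. This neighbor is therefore heavy and belongs to the same copy, so it equals $S_i$ for some $i>j$. This contradicts the choice of $j$. Hence $\mathrm{DS}(C)\le2$. By (4) and the bound of Hanneke et al., $C$ is DS-maximum of dimension 2.

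Now suppose that $(f,g)$ is an SCS of size 2 for $C$. The number of light samples of size at most 2 is
$$1+4(2n+1)+6(4n+1)=32n+11.$$
For each light compression set $T$, the labeling $g(T)$ contains at most six heavy pairs. So it contains heavy samples from at most six copies. Since
$$6(32n+11)=37122<37249=n^2,$$
there is a copy none of whose heavy realizable samples is compressed to a light set. All of them are then compressed to heavy pairs, contrary to Lemma 21. ■

**Proof of Theorem 19.** Proposition 22 is the case $d=2$. The induction on $d$ is given in Appendix B. ■

## 7. Sample Compression for Classes of Pseudo-dimension 1

We return to finite instance spaces and apply Theorem 14 to classes that need not be extremal.

**Theorem 23** *Every class $C$ with $\mathrm{VCD}_{\Psi_P}(C)=1$ has an SCS of size 1.*

**Proof** Discard the instances on which $C$ is constant, since their labels need not be stored. At each remaining instance, delete the unused labels and renumber the others in increasing order. The pseudo-dimension is still 1, and now every label occurs in $C$.

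Let $\beta$ be the encoding for the laminar family of the sets $\{y,\dots,N_i\}$, $1\le y\le N_i$. Then $\mathrm{VCD}(\beta(C))=1$. Every binary class of VC-dimension 1 is contained in a maximum class of dimension 1 on the same instances (Welzl and Woeginger, 1987; see also Floyd and Warmuth, 1995). Let $B\supseteq\beta(C)$ be such a class.

Consider two thresholds of the same instance $X_i$. Since every label occurs, $\beta(C)$ realizes all three patterns that a label of $X_i$ can produce on them. So $B$ does not realize the fourth pattern. It follows that each member of $B$ encodes a multi-label concept, that is, $B=\beta(C')$ for some $C'\supseteq C$.

The class $C'$ has pseudo-dimension 1 and size $1+\sum_iN_i$, so it is $\mathrm{VCD}_{\Psi_P}$-maximum. By Theorem 14 it has an SCS of size 1, which is also an SCS for $C$. ■

## Bibliography

I. Attias, S. Hanneke, and A. Ramaswami. Sample compression scheme reductions. In *Proceedings of ALT*, PMLR 272, pages 134–162, 2025.

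H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics*, 27:669–689, 2006.

B. Bollobás and A. J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72:189–208, 1995.

Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022.

V. Chepoi and M. Maat. Ample sets in Cartesian products. arXiv:2607.04014, 2026.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of COLT*, pages 287–316, 2014.

A. M. Duval, B. Goeckner, C. J. Klivans, and J. L. Martin. A non-partitionable Cohen–Macaulay simplicial complex. *Advances in Mathematics*, 299:381–395, 2016.

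S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

K. Guan. Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877, 2026.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *Proceedings of EuroCOLT*, pages 238–250, 1997.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

M. Juhnke-Kubitzke and L. Venturello. A balanced non-partitionable Cohen–Macaulay complex. *Algebraic Combinatorics*, 2:1149–1157, 2019.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

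N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Unpublished notes, 1986.

S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. In *Proceedings of ALT*, pages 34–49, 2016.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

J. H. Rubinstein and B. I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. In *Proceedings of NeurIPS*, 2022.

R. Samei, P. Semukhin, B. Yang, and S. Zilles. Sample compression for multi-label concept classes. In *Proceedings of COLT*, pages 371–393, 2014a.

R. Samei, B. Yang, and S. Zilles. Generalizing labeled and unlabeled sample compression to multi-label concept classes. In *Proceedings of ALT*, pages 275–290, 2014b.

R. Samei, P. Semukhin, B. Yang, and S. Zilles. Sample compression for multi-label concept classes. Extended version of the two preceding papers.

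E. Welzl and G. Woeginger. On Vapnik-Chervonenkis dimension one. Unpublished notes, 1987.

R. Woodroofe. Chordal and sequentially Cohen-Macaulay clutters. *Electronic Journal of Combinatorics*, 18(1):P208, 2011.

T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 154, 1975.

## Appendix A. Proof Omitted From Section 4

**Lemma 13** *If $\Sigma$ is chordal, then so is $\Sigma^\pi$.*

**Proof** Consider a minor $\Delta=\Sigma^\pi(Y,K)$ with $Y\ne\emptyset$. Suppose first that some $e\in Y$ has $\pi(e)\in\pi(K)$. Then $\{e\}$ is the only circuit of $\Delta$ containing $e$, so $e$ is simplicial.

Otherwise, put $\Gamma=\Sigma(\pi(Y),\pi(K))$. A set $Z\subseteq Y$ belongs to $\Delta$ iff $\pi$ is injective on $Z$ and $\pi(Z)\in\Gamma$. Choose $e\in Y$ such that $\pi(e)$ is simplicial in $\Gamma$, and let $Z\in\Delta$.

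If $\pi$ is injective on $Z\cup\{e\}$, then the circuits of $\Delta$ in this set correspond bijectively to the circuits of $\Gamma$ in $\pi(Z)\cup\{\pi(e)\}$. There is at most one of these.

If not, there is an $e'\in Z$ with $e'\ne e$ and $\pi(e')=\pi(e)$. Every subset of $Z\cup\{e\}$ that omits $e$ or $e'$ belongs to $\Delta$, so $\{e,e'\}$ is the only circuit in $Z\cup\{e\}$. Thus $e$ is simplicial in $\Delta$. ■

## Appendix B. Proof Omitted From Section 6

**Theorem 19** *For every $d\ge2$, there is a DS-maximum class of DS dimension $d$ on $d+2$ instances that has no SCS of size $d$.*

**Proof** We first allow label sets of different sizes. By induction on $d$, we construct a class $C$ on $m=d+2$ instances such that

(a) $\mathrm{DS}(C)\le d$ and $|C|=\Phi_d(N_1,\dots,N_m)$;

(b) $C$ contains all concepts of weight at most $d-1$;

(c) $C$ has no SCS of size $d$;

(d) $|C-X_m|=\Phi_d(N_1,\dots,N_{m-1})$.

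For $d=2$, take the class in Proposition 22 and use (4).

For classes $A'\subseteq A$ on the same instances, define a class with one more instance by
$$[A,A']_N=(A\times\{0\})\cup(A'\times\{1,\dots,N\}).$$
This operation has three properties.

- If $\mathrm{DS}(A)\le d+1$ and $\mathrm{DS}(A')\le d$, then the new class has DS dimension at most $d+1$. Indeed, a pseudo-cube on $d+2$ instances would have to involve the new instance. Fixing a non-zero label that occurs there would give a pseudo-cube on $d+1$ instances in a restriction of $A'$.
- If $|A|=\Phi_{d+1}(\mathbf N)$ and $|A'|=\Phi_d(\mathbf N)$, where $\mathbf N$ lists the numbers $N_i$ of the old instances, then the new class has size $\Phi_{d+1}(\mathbf N)+N\Phi_d(\mathbf N)=\Phi_{d+1}(\mathbf N,N)$.
- If $A$ contains all concepts of weight at most $d$, and $A'$ all those of weight at most $d-1$, then the new class contains all concepts of weight at most $d$.

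Given $C$ with (a)–(d), put
$$C^+=\Big[\prod_{i<m}X_i,\ C-X_m\Big]_{N_m}\supseteq C,\qquad C'=[C^+,C]_N,$$
where $N$ exceeds the total number of samples over $X_1,\dots,X_m$. Since $m-1=d+1$, the three properties apply to both constructions. As $C'-X_{m+1}=C^+$, they show that $C'$ satisfies (a), (b) and (d) for $d+1$.

Suppose that $C'$ has an SCS $(f,g)$ of size $d+1$. By the choice of $N$, some label $y\ne0$ differs from $g(T)(X_{m+1})$ for every compression set $T$ with $X_{m+1}\notin X(T)$. For each $C$-realizable $S$, the compression set of $S\cup\{(X_{m+1},y)\}$ must then contain $(X_{m+1},y)$. Omitting this example after compression, and restoring it before decompression, gives an SCS of size $d$ for $C$. This contradicts (c) and completes the induction.

It remains to make the label sets equal in size. Given $C$ with (a)–(c), add a new label to some instance $X_i$, and add all concepts of weight at most $d$ that use it. The number of new concepts is $\Phi_{d-1}((N_j)_{j\ne i})$, so the size formula in (a) persists, and so does (b).

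By (b), the restriction $C-X_i$ does not change. A new pseudo-cube on $d+1$ instances would therefore involve $X_i$ and use the new label. Fixing this label would leave a pseudo-cube on $d$ instances in which all members have weight at most $d-1$, which is impossible. So the DS dimension is still at most $d$. Property (c) persists as well, because a scheme for the larger class yields one for $C$ once the new label is replaced by 0 in its outputs.

Repeating this step makes all the $N_i$ equal. By (a) and the bound of Hanneke et al. (2026), the resulting class has DS dimension exactly $d$ and is DS-maximum. ■
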